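# Feedback alignment converges with nonlinear neurons and delayed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment trains a network by sending errors backwards through fixed random weights. Lillicrap, Cownden, Tweed and Akerman proved that it drives the error to zero when there is one hidden layer, the neurons are linear, the feedback is instantaneous and the initial weights are balanced. Here we remove these four restrictions together. The first hidden layer may use a general increasing activation, any number of linear layers may follow it, and the initial weights are arbitrary. No hidden layer need be wider than the output. If the activation is unbounded above and below, the error tends to zero however long the feedback is delayed, with no reduction of the learning rate. For tanh, short delays are tolerated and long ones need not be. The inputs are orthonormal, which is the setting of the original theorem, and we show that this condition is sharp. For every other set of independent unit inputs, some activation arbitrarily close to the identity makes learning cycle forever. For nearly orthonormal inputs and activations with slope bounded below, the average error stays small.

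---

Backpropagation needs a feedback pathway that copies the forward weights. Lillicrap et al. [1] found that a fixed random matrix $B$ can be used instead. Their main theorem concerns the linear dynamics

$$\dot W=EA^T,\qquad \dot A=BE,\qquad E=T-WA. \tag{1}$$

It states that $E\to0$ if $B$ has full column rank and $BW+W^TB^T=AA^T$ initially. Equation (1) is exactly batch learning on orthonormal inputs, with the columns of $T$ as targets. Neurons, however, are nonlinear, and signals take time to travel.

Later work has mostly kept the neurons linear. Baldi, Sadowski and Lu [2] treated general initial weights for one hidden layer, and chains of single neurons, including a nonlinear three-neuron chain. Girotti, Mitliagkas and Gidel [3] obtained rates for deep linear networks whose feedback matrices are diagonal in the singular basis of the data. Garg and Vempala [4] analysed low-rank factorization. For nonlinear networks, Song, Xu and Lafferty [5] proved convergence from random initial weights when the width far exceeds the number of examples. Robertson and Koyejo [6] proved it for leaky ReLU classifiers with one output, on orthogonally separable or nearly orthogonal data, from aligned initial weights. Flügel et al. [7] studied delayed errors, and proved that the updates are descent directions for linear hidden layers started at zero and trained on one example. We know of no convergence theorem for narrow nonlinear networks with several outputs and arbitrary initial weights, nor of one for arbitrary delays.

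We prove such a theorem (Supplementary Proof 1). It rests on three observations.

*(i)* The network can be compared with an *aligned solution*: a pattern of first-layer activity $H^*$ that produces the targets $Y$ when read out through $\lambda B^T$. We call $\lambda>0$ its gain. The network need not approach this solution.

*(ii)* For orthonormal inputs there is a potential $\Phi$ that measures the distance of the activity $H$ from $H^*$ and satisfies $\dot\Phi=\langle BE,H-H^*\rangle$. With one hidden layer and no delay, this gives

$$\frac{d}{dt}\Big(\tfrac12\|W-\lambda B^T\|^2+\lambda\Phi\Big)=\langle E,\,WH-\lambda B^TH^*\rangle=-\|E\|^2 .$$

*(iii)* A mean delay $\tau$ disturbs this identity by a relative amount controlled by $\lambda\tau$. The gain appears only in the proof, and for unbounded activations it can be as small as we like.

The tolerance of delay is a property of layered networks. A single weight obeying $\dot a(t)=y-a(t-\tau)$ is unstable once $\tau>\pi/2$ [8]. A leaky ReLU network, in contrast, learns every target at every delay, and its total squared error is $O(1+\tau)$. This order cannot be improved (Supplementary Proof 2). Without delay, convergence also holds for smooth activations when examples are presented one at a time with a small constant learning rate (Supplementary Proof 3).

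Two counterexamples mark the limits of the theorem. Any correlation between inputs permits periodic orbits, for activations arbitrarily close to linear (Supplementary Proof 4). The harm is nevertheless bounded when the slope of the activation is bounded below: if the Gram matrix of the inputs is within $\delta$ of the identity, the long-run average of the normalized squared error is $O(\delta^2)$. Second, there is a tanh network that always learns when $\tau<1/2$ but can fail for every $\tau>\pi/2$ (Supplementary Proof 5).

Some questions remain open. We do not treat several nonlinear hidden layers, biases, or activations with flat pieces such as the plain ReLU. The output layer is assumed to see its own error without delay. We prove that the weights stay bounded, but not that they converge.

## Methods Summary

The network has weight matrices $W_1,\dots,W_L$, with $L\ge2$, and layer widths $n_0,\dots,n_L$. The $m$ inputs and targets are the columns of $X\in\mathbb R^{n_0\times m}$ and $Y\in\mathbb R^{n_L\times m}$. We write

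$$G=X^TX,\qquad Z=W_1X,\qquad H_1=\sigma(Z),\qquad H_l=W_lH_{l-1}\ \ (l\ge2),\qquad E=Y-H_L .$$

The teaching signal at the output is $S_L=E$. For $l<L$ it is

$$S_l(t)=\int_{[0,t]}K_l(s)\,S_{l+1}(t-s)\,\mu_l(ds). \tag{2}$$

Here $\mu_l$ is a probability measure on $[0,\infty)$ with mean at most $\tau<\infty$, and $K_l$ is a Borel matrix function with $\|K_l(s)\|_{\rm op}\le\beta$. This allows each feedback synapse its own delay and its own temporal filter. The net feedback matrices are

$$B_l=\int K_l\,d\mu_l\in\mathbb R^{n_l\times n_{l+1}},\qquad B=B_1\cdots B_{L-1}.$$

When $\tau=0$, (2) is the usual rule $S_l=B_lS_{l+1}$. The weights follow

$$\dot W_1=(\sigma'(Z)\circ S_1)X^T,\qquad \dot W_l=S_lH_{l-1}^T\quad(l\ge2), \tag{3}$$

where $\circ$ is the entrywise product. Equation (1) is the case $L=2$, $X=I$, $Y=T$, $\sigma(z)=z$, $\tau=0$.

## Full Methods

**Notation.** The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product, and $B^+$ is the pseudoinverse. We set $|F|_t=(\int_0^t\|F\|^2)^{1/2}$. The accumulated squared error is $Q(t)=|E|_t^2$.

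**Activations.** Throughout, $\sigma$ is continuous and piecewise $C^1$ with finitely many corners, and $0<\sigma'\le\ell$. The bounds include the one-sided derivatives at a corner, where $\sigma'$ denotes either one.

**Solutions.** A solution is locally absolutely continuous and satisfies (3) almost everywhere. Corners do not affect the chain rule, since an absolutely continuous function has derivative zero almost everywhere on the preimage of a finite set.

If $\sigma'$ is locally Lipschitz, the right side of (3) is a locally Lipschitz function of the past trajectory in the supremum norm. Picard iteration then gives a unique solution, which continues as long as it stays bounded.

If $G=I$, the same holds for all our activations. Indeed, $\psi(z)=\int_0^z du/\sigma'(u)$ is a locally bi-Lipschitz bijection of $\mathbb R$, and the first equation in (3) is equivalent to

$$\tfrac{d}{dt}\psi(Z)=S_1,\qquad W_1=W_1(0)+(Z-Z(0))X^T. \tag{4}$$

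Picard iteration applies in the variables $\psi(Z),W_2,\dots,W_L$.

---

# Supplementary Information

## Introduction to the proofs

Proof 1 establishes the convergence theorem. Proofs 2 and 3 reuse its Lyapunov function, and Proofs 4 and 5 give the counterexamples.

Several ingredients have precedents. The cancellation between adjacent layers is the one behind the conservation laws in [1, 2, 6]. The potential $\Phi$ resembles Hopfield's integral term [9]. It is a Bregman divergence in the coordinates $\psi(Z)$, as in the correspondence between reparameterized gradient descent and mirror descent [10]. Orthogonal inputs were used to analyse gradient flow in [11]. Keeping account of the signal still in transit is standard in control [12] and in delayed gradient methods [13]. Proof 4 adapts the usual implicit-function proof of Hopf bifurcation, and Proof 5 uses slowly oscillating solutions, as in the study of Wright's equation [14].

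## Proof #1: Convergence with nonlinear neurons and delayed feedback

An *aligned solution of gain* $\lambda>0$ is a matrix $W_1^*$ such that

$$Y=\lambda B^TH^*,\qquad\text{where } H^*=\sigma(Z^*),\quad Z^*=W_1^*X .$$

**Theorem 1.** *Suppose that $G=I$, and put $\gamma=\ell$. Alternatively, suppose that $\sigma(z)=z$ with $X$ arbitrary, and put $\gamma=\|X\|_{\rm op}$. There is a constant $c>0$, depending only on $L,n_1,\dots,n_L,\beta,\gamma$, with the following property. If an aligned solution of gain $\lambda$ exists and $\lambda\tau\le c$, then from all initial weights the solution of (2)–(3) exists for all time, stays bounded, and satisfies*

$$\int_0^\infty\|E\|^2\,dt<\infty,\qquad \lim_{t\to\infty}E(t)=0 .$$

*For $L=2$ it suffices that $2\beta^2\gamma^2\lambda\tau<1$.*

The hypothesis is easy to check. Let $G=I$, and let $B$ have full column rank, as in [1]. The rank condition holds almost surely for independent Gaussian $B_l$ when every hidden width is at least $n_L$. Any matrix with entries in the range of $\sigma$ has the form $\sigma(W_1^*X)$. Moreover, if $B^Ta=0$ and $s\in\mathbb R$, then

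$$H^*=\lambda^{-1}(B^T)^+Y+s\,a\mathbf 1^T$$

solves $Y=\lambda B^TH^*$. We obtain the following conclusions, for every $Y$ and all initial weights.

- **If $\sigma$ is onto $\mathbb R$** (identity, leaky ReLU, arcsinh), take $s=0$. Every gain is available, so $E\to0$ for **every** $\tau$.
- **If $\sigma=\tanh$**, take $s=0$ and $\lambda$ larger than all absolute entries of $(B^T)^+Y$. Then $E\to0$ for $0\le\tau\le c/\lambda$.
- **If $\sigma$ is softplus or logistic**, suppose that $a$ can be chosen with positive entries. For softplus, a large $s$ makes every gain available, so $E\to0$ for every $\tau$. For the logistic function, take $s>0$ small and then $\lambda$ large, so that $E\to0$ for all small $\tau\ge0$.

In the last case, such an $a$ exists unless the rows of $B$ lie in a closed half-space through the origin. For $L=2$ and standard Gaussian $B$, that event has probability $2^{1-n_1}\sum_{k=0}^{n_2-1}\binom{n_1-1}{k}$, by Wendel's theorem [15].

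*Proof.* We first construct a potential for the first layer. If $G=I$, let

$$\Phi=\sum_{j,k}\int_{Z^*_{jk}}^{Z_{jk}}\frac{\sigma(u)-H^*_{jk}}{\sigma'(u)}\,du. \tag{5}$$

In the linear alternative, let $\Phi=\frac12\|W_1-W_1^*\|^2$.

**Lemma 1.** *Along a solution, a bound on $\Phi$ implies a bound on $W_1$. Moreover,*

$$\begin{gathered}\|H_1-H^*\|^2\le2\gamma^2\Phi,\qquad \|\dot H_1\|\le\gamma^2\|S_1\|,\\ \dot\Phi=\langle S_1,H_1-H^*\rangle+\rho,\qquad |\rho|\le\alpha\|S_1\|\,\|H_1-H^*\|,\end{gathered} \tag{6}$$

*with $\alpha=0$.*

*Proof.* Let $G=I$. Since $1/\sigma'\ge\sigma'/\ell^2$, each integral in (5) is at least $(\sigma(Z_{jk})-H^*_{jk})^2/(2\ell^2)$. It tends to infinity with $|Z_{jk}|$, because its integrand is bounded away from zero for $|u-Z^*_{jk}|\ge1$. Thus $\Phi$ controls $Z$, and by (4) it controls $W_1$. The remaining claims follow from $\dot Z=\sigma'(Z)\circ S_1$.

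In the linear case, all the claims follow from $H_1-H^*=(W_1-W_1^*)X$ and $\dot W_1=S_1X^T$. ∎

Lemmas 2–4 allow any $\alpha\ge0$ in (6), which we will need in Proof 2. For $l<L$, define the signal in transit to layer $l$ by

$$R_l(t)=\int_0^t(B_lS_{l+1}-S_l)\,du .$$

**Lemma 2.** *For $l<L$,*

$$|S_l|_t\le\beta^{L-l}\sqrt{Q(t)},\qquad |R_l|_t\le\beta^{L-l}\tau\sqrt{Q(t)},\qquad \|R_l(t)\|\le\beta^{L-l}\sqrt{\tau Q(t)} .$$

*Proof.* Minkowski's inequality applied to (2) gives $|S_l|_t\le\beta|S_{l+1}|_t$, and hence the first bound. By Fubini's theorem,

$$R_l(t)=\int_0^tN_l(t-u)S_{l+1}(u)\,du,\qquad N_l(s)=\int_{(s,\infty)}K_l\,d\mu_l .$$

Since $\|N_l(s)\|_{\rm op}\le\beta\mu_l((s,\infty))$, we have $\int_0^\infty\|N_l\|_{\rm op}\le\beta\tau$ and $\int_0^\infty\|N_l\|^2_{\rm op}\le\beta^2\tau$. Young's convolution inequality gives the second bound, and Cauchy–Schwarz gives the third. ∎

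Take positive numbers $c_1=\lambda,c_2,\dots,c_{L-1},c_L=1$, and define

$$V=\lambda\Phi+\sum_{l=2}^L\frac{c_l}{2}\Big\|W_l-\frac{c_{l-1}}{c_l}B_{l-1}^T\Big\|^2. \tag{7}$$

Let $Y_1=\lambda H^*$ and $Y_{l+1}=B_l^TY_l$, so that $Y_L=Y$.

**Lemma 3.** *Along a solution,*

$$\dot V=-\langle S_L,E\rangle-\sum_{l<L}\langle\dot R_l,\;c_lH_l-Y_l\rangle+\lambda\rho. \tag{8}$$

*Proof.* The derivative of the $l$th summand in (7) is

$$c_l\langle S_l,H_l\rangle-c_{l-1}\langle B_{l-1}S_l,H_{l-1}\rangle .$$

Substitute $B_{l-1}S_l=S_{l-1}+\dot R_{l-1}$, and add $\lambda\dot\Phi=c_1\langle S_1,H_1\rangle-\langle S_1,Y_1\rangle+\lambda\rho$. The sum telescopes to

$$\dot V=\langle S_L,H_L\rangle-\langle S_1,Y_1\rangle-\sum_{l<L}c_l\langle\dot R_l,H_l\rangle+\lambda\rho .$$

Similarly $\langle S_l,Y_l\rangle=\langle S_{l+1},Y_{l+1}\rangle-\langle\dot R_l,Y_l\rangle$, so

$$\langle S_1,Y_1\rangle=\langle S_L,Y\rangle-\sum_{l<L}\langle\dot R_l,Y_l\rangle .$$

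Combining the two identities gives (8). ∎

Since $S_L=E$ and $R_l(0)=0$, integration by parts turns (8) into

$$V(t)+Q(t)=V(0)-\sum_{l<L}\langle R_l(t),c_lH_l(t)-Y_l\rangle+\sum_{l<L}c_l\int_0^t\langle R_l,\dot H_l\rangle+\lambda\int_0^t\rho. \tag{9}$$

The extra terms in (9) contain products of many weight matrices. We choose the $c_l$ so that these products cancel, however large the initial weights are. Fix $r\ge1$ such that

$$\Phi(0)\le r^2,\quad \|H^*\|\le r,\quad \|W_l(0)\|\le r\ \ (1<l<L),\quad \|W_L(0)\|+\lambda\|B_{L-1}\|\le r\sqrt\lambda . \tag{10}$$

Every large $r$ will do. Set

$$c_l=\lambda r^{2-2^l}\quad(1\le l<L),\qquad M=2+\sum_{1<l<L}(1+\beta\sqrt{n_l})^2 .$$

**Lemma 4.** *There is $c\in(0,1]$, depending only on $L,n_1,\dots,n_L,\beta,\gamma$, such that the following holds. If a solution on $[0,t_1]$ satisfies (6) and (10), and $\lambda(\tau+\alpha^2t_1)\le c$, then $V+Q\le2M\lambda r^2$ on $[0,t_1]$.*

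*Proof.* Write $C$ for constants that depend only on the listed quantities. For $1<l<L$, the $l$th summand of (7) equals

$$\tfrac12\lambda r^2\,\big\|r^{-2^{l-1}}W_l-B_{l-1}^T\big\|^2. \tag{11}$$

We have $\|B_{l-1}\|\le\beta\sqrt{n_l}$ and $c_{L-1}\le\lambda$. Hence (10) gives $V(0)\le M\lambda r^2$.

Suppose that $V+Q$ first reaches $2M\lambda r^2$ at a time $t\le t_1$. On $[0,t]$, (6) gives $\|H_1-H^*\|\le Cr$, and so $\|H_1\|\le Cr$. By (11), $\|W_l\|\le Cr^{2^{l-1}}$ for $1<l<L$. Multiplying these bounds,

$$\|H_l\|\le Cr^{2^l-1}\qquad(l<L).$$

By (6) and Lemma 2, $|\dot H_1|_t\le C\sqrt{Q(t)}$. Since $\dot H_l=S_lH_{l-1}^TH_{l-1}+W_l\dot H_{l-1}$, induction gives

$$|\dot H_l|_t\le Cr^{2^l-2}\sqrt{Q(t)}\qquad(l<L).$$

Also $\|Y_l\|\le\beta^{l-1}\lambda r$. By the choice of $c_l$, therefore,

$$\|c_lH_l-Y_l\|\le C\lambda r,\qquad c_l|\dot H_l|_t\le C\lambda\sqrt{Q(t)}\qquad(l<L).$$

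Finally, $\int_0^t|\rho|\le C\alpha r\sqrt{tQ(t)}$. Insert these bounds and Lemma 2 into (9), and then use $Q(t)\le2M\lambda r^2$:

$$\begin{aligned}V(t)+Q(t)&\le M\lambda r^2+C\lambda r\sqrt{\tau Q(t)}+C\lambda\tau Q(t)+C\lambda\alpha r\sqrt{tQ(t)}\\ &\le\lambda r^2\big(M+C\sqrt c+Cc\big).\end{aligned}$$

For small $c$ this is less than $2M\lambda r^2$, a contradiction. ∎

We now finish the proof of the theorem. Since $\alpha=0$, Lemma 4 bounds $V$ and $Q$ on the whole interval of existence. By (7) and Lemma 1 the weights are bounded, so the solution is global and $Q(\infty)<\infty$. The error, the signals $S_l$ and the derivatives $\dot W_l$ are then bounded too. Thus $\|E\|^2$ is Lipschitz in time and integrable, and so it tends to zero.

For $L=2$, equations (9) and (6) and Lemma 2 give directly

$$V+Q\le V(0)+\lambda\beta\gamma\sqrt{2\tau Q\Phi}+\lambda\beta^2\gamma^2\tau Q\le V(0)+\tfrac12\lambda\Phi+2\lambda\beta^2\gamma^2\tau Q .$$

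Hence $\frac12V+(1-2\beta^2\gamma^2\lambda\tau)Q\le V(0)$, and we conclude in the same way. ∎

## Proof #2: The cost of delay and of correlated inputs

Lemma 4 treats correlation between inputs as an additional delay that grows with time. One estimate therefore covers both effects.

**Theorem 2.** *Suppose that $0<\ell_0\le\sigma'\le\ell$, that $B$ has full column rank, and that $\delta=\|G-I\|_{\rm op}\le\frac12$. Then every solution on $[0,t]$ satisfies*

$$\int_0^t\|E\|^2\le C_0+C_1\,\|B^+\|_{\rm op}^2\,\|Y\|^2\,(1+\tau+\delta^2t).$$

*The constant $C_1$ depends only on $L,n_1,\dots,n_L,\beta,\ell,\ell_0$. The constant $C_0$ depends only on these and on $\|H_1(0)\|,\|W_2(0)\|,\dots,\|W_L(0)\|$. If $\delta=0$, or if $\sigma'$ is locally Lipschitz, the solution exists for all time.*

For $\delta=0$ the total squared error is $O(1+\tau)$, and this order is optimal. Indeed, suppose that $\sigma(0)=0$, the weights start at zero, and $\mu_1$ is the point mass at $\tau$. Then $H_1=0$ on $[0,\tau]$, so $Q(\tau)=\tau\|Y\|^2$.

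For $\delta>0$, the upper limit of the time average of $\|E\|^2/\|Y\|^2$ is at most $C_1\|B^+\|_{\rm op}^2\delta^2$. This bound does not depend on the delay, the initial weights or the number of examples.

*Proof.* Put $\gamma=\sqrt2\,\ell$ and $\alpha=\delta\ell/\ell_0$. Take $c$ from Lemma 4, and let

$$\lambda=\frac{c}{1+\tau+\alpha^2t}\le1,\qquad H^*=\lambda^{-1}(B^T)^+Y .$$

This defines an aligned solution, because $\sigma$ is onto $\mathbb R$ and $X$ has independent columns. Define $\Phi$ by (5). With $D=\sigma'(Z)$,

$$\dot Z=D\circ S_1+(D\circ S_1)(G-I).$$

After entrywise division by $D$, the last term has norm at most $\alpha\|S_1\|$. This gives the second line of (6). The first line follows as in Lemma 1, using $\|G\|_{\rm op}\le2$.

Since $1/\sigma'\le\sigma'/\ell_0^2$, we also have $\Phi(0)\le(\|H_1(0)\|^2+\|H^*\|^2)/\ell_0^2$. Therefore (10) holds with

$$r^2=A_0/\lambda+(1+\ell_0^{-2})\|H^*\|^2,$$

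where

$$A_0=1+\ell_0^{-2}\|H_1(0)\|^2+\sum_{l=2}^L\big(\|W_l(0)\|+\beta\sqrt{n_l}\big)^2 .$$

Lemma 4 now gives

$$Q(t)\le2M\lambda r^2\le2MA_0+2M(1+\ell_0^{-2})\|B^+\|_{\rm op}^2\|Y\|^2/\lambda ,$$

which implies the stated bound.

With $\lambda$ and $r$ chosen for any fixed finite horizon, Lemma 4 also bounds $V$ as long as the solution exists within that horizon. This bounds $Z,W_2,\dots,W_L$ and $W_1=W_1(0)+(Z-Z(0))G^{-1}X^T$. So there is no blow-up in finite time. ∎

## Proof #3: Learning from one example at a time

Let $\tau=0$. At step $k$ an example $i_k$ is presented, and its error $e_k$ is column $i_k$ of the current $E$. Let $S_L$ be $E$ with all other columns set to zero, and let $S_l=B_lS_{l+1}$. Each weight matrix changes by $\eta$ times the right side of (3).

**Theorem 3.** *Suppose that $G=I$, that $\sigma$ is $C^2$, and that an aligned solution exists. For all initial weights there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and every sequence of examples,*

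$$\sum_{k\ge0}\|e_k\|^2\le2V(0)/\eta .$$

*Here $V$ is (7) with $c_2=\dots=c_L=1$. If the examples are drawn independently and uniformly, then $E\to0$ almost surely.*

*Proof.* Regard $V$ as a $C^2$ function of $\theta=(Z,W_2,\dots,W_L)$. By the proof of Lemma 1, the set $\mathcal K=\{V\le V(0)\}$ is compact. Write the update for example $i$ as $\theta\mapsto\theta+\eta F_i(\theta)$, and let $e$ be the error on that example.

The calculation in Lemma 3 is valid for any output signal $S_L$. Here $\dot R_l=0$ and $\rho=0$, so it gives

$$\nabla V\cdot F_i=-\langle S_L,E\rangle=-\|e\|^2 .$$

On $\mathcal K$ the error is bounded and $\|F_i\|\le C\|e\|$. For small $\eta$, a step from $\mathcal K$ therefore stays within distance one of $\mathcal K$, where the Hessian of $V$ is bounded. By Taylor's theorem, for $\theta\in\mathcal K$ and all small $\eta$,

$$V(\theta+\eta F_i)\le V(\theta)-\eta\|e\|^2+C'\eta^2\|e\|^2\le V(\theta)-\tfrac\eta2\|e\|^2 .$$

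The iterates thus remain in $\mathcal K$, and summing gives the bound.

Under uniform sampling, let $E_k$ be the full error matrix at step $k$. Then $\mathbb E\sum_k\|E_k\|^2=m\,\mathbb E\sum_k\|e_k\|^2<\infty$, so $E_k\to0$ almost surely. ∎

## Proof #4: Orthogonality is necessary

Take $L=2$, $n_1=n_2=2$, $B=I$ and $\tau=0$, and let the inputs be linearly independent. With $W=W_2$ and $H=\sigma(Z)$, the dynamics are

$$\dot Z=(\sigma'(Z)\circ E)\,G,\qquad \dot W=EH^T,\qquad E=Y-WH. \tag{12}$$

Every solution of (12) gives a solution of (3), with $W_1=ZG^{-1}X^T$.

We identify a real $2\times m$ matrix having rows $a^T,b^T$ with the vector $a+ib\in\mathbb C^m$. Right multiplication by a real symmetric matrix then becomes the usual action of that matrix. Multiplication by $w\in\mathbb C$ corresponds to left multiplication by

$$[w]=\begin{pmatrix}\operatorname{Re}w&-\operatorname{Im}w\\ \operatorname{Im}w&\operatorname{Re}w\end{pmatrix}.$$

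We first find an equilibrium of the linear network at which the linearized error oscillates.

**Lemma 5.** *Let $G$ be positive definite and not diagonal. There are $Z_0\in\mathbb R^{2\times m}$, a non-real $w_0$, and $\omega>0$ such that, with $A(w)=Z_0^TZ_0+wG$:*

1. *The entries of $Z_0$ are distinct, and any two of its columns are independent.*
2. *The only eigenvalue of $A(w_0)$ on the imaginary axis is $-i\omega$. It is algebraically simple, and its holomorphic continuation $\nu(w)$ has $\nu'(w_0)\ne0$.*
3. *Its eigenvector $v$ has $\operatorname{Im}(\bar v_k(Gv)_k)\ne0$ for at least two indices $k$.*

*Proof.* Some coordinate vector $p$, say the $k$th, is not an eigenvector of $G$. The strict Cauchy–Schwarz inequality for $G^{1/2}p$ and $G^{-1/2}p$ gives $G_{kk}(G^{-1})_{kk}>1$.

To begin with, let $Z_0$ have rows $a^T$ and $0$, where $a=Gp/\sqrt{G_{kk}}$. By Cauchy–Schwarz, $A(-1)=aa^T-G$ is negative semidefinite, with kernel spanned by $p$. So for $w$ near $-1$, the matrix $A(w)$ has a simple eigenvalue $\nu(w)$ with $\nu(-1)=0$ and $\nu'(-1)=G_{kk}$. Its other eigenvalues have negative real part.

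For small $\omega>0$, the equation $\nu(w_0)=-i\omega$ has a solution $w_0=-1-i\omega/G_{kk}+O(\omega^2)$. This is not real, and property 2 holds. The eigenvector is proportional to $(w_0G+i\omega I)^{-1}a$, so we may take

$$v=p+i\omega G^{-1}p+O(\omega^2).$$

Then, for small $\omega$,

$$\operatorname{Im}(\bar v_k(Gv)_k)=\omega\big(1-G_{kk}(G^{-1})_{kk}\big)+O(\omega^2)\ne0 .$$

Summed over all indices, these quantities give $\operatorname{Im}(\bar v^TGv)=0$. So a second one is nonzero, and property 3 holds.

Now fix $\omega$, and perturb $Z_0$ slightly to obtain property 1. Since $\nu'(w_0)\ne0$, a small change of $w_0$ restores the eigenvalue $-i\omega$. The other conditions are open, so they persist. ∎

A slight curvature of the activation closes this oscillation into an exact orbit.

**Theorem 4.** *Suppose that the inputs are linearly independent and not pairwise orthogonal. For every $d\in(0,1)$ there are a $C^\infty$ activation with $\sup|\sigma'-1|\le d$, a target $Y$, and a nonconstant periodic solution of (12) on which $E$ never vanishes.*

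This network has aligned solutions of every gain. Together with Theorem 1, we obtain a characterization. For linearly independent unit inputs, undelayed feedback alignment reaches zero error for all smooth activations with slope between two positive constants, all $B$ of full column rank, all targets and all initial weights **if and only if** the inputs are orthogonal.

*Proof.* Take the objects of Lemma 5, and relabel the examples so that property 3 holds for $k=1,2$. Let $\kappa$ range over the four-dimensional space of real $2\times m$ matrices supported on the first two columns. Its entries will be the curvatures of $\sigma$ at the entries of $Z_0$.

For real matrices $\zeta,u$ of size $2\times m$ and $\xi$ of size $2\times2$, put

$$H=Z_0+\varepsilon\zeta+\tfrac12\varepsilon^2\kappa\circ\zeta\circ\zeta,\qquad D=\mathbf 1+\varepsilon\kappa\circ\zeta,\qquad W=[w]+\varepsilon\xi,$$

where $\mathbf 1$ is here the all-ones matrix. Consider the polynomial system

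$$\dot\zeta=(D\circ u)G,\qquad \dot\xi=uH^T,\qquad \dot u=-uH^TH-W(D\circ\dot\zeta). \tag{13}$$

Since $\dot H=\varepsilon D\circ\dot\zeta$, the matrix $Y:=\varepsilon u+WH$ is constant along its solutions.

Let $\mathcal U\subset\mathbb C^m$ be the sum of the generalized eigenspaces of $A(w_0)$ other than $\mathbb Cv$. Start (13) at $\zeta=0$, $\xi=0$, $u=v+q$, with $q\in\mathcal U$. Let $P=2\pi/\omega$, and write $\Delta$ for the change in a quantity over $[0,P]$. At $\varepsilon=0$ the system is linear, does not involve $\kappa$, and has $\dot u=-A(w)u$. The changes are therefore smooth functions of $(\varepsilon,\kappa,q,w)$ near $\varepsilon=0$.

At $(\varepsilon,q,w)=(0,0,w_0)$ we have $u=ve^{i\omega t}$ and $\zeta=Gv(e^{i\omega t}-1)/(i\omega)$, and all three changes vanish. For this solution define

$$J=\int_0^P\zeta\circ u\,dt,\qquad \Omega=\int_0^Pu\zeta^T\,dt,$$

using the real matrices. Integration gives $J_{jk}=\frac{P}{2\omega}\operatorname{Im}(\bar v_k(Gv)_k)$ for $j=1,2$. By properties 1 and 3, the map $\kappa\mapsto(\kappa\circ J)Z_0^T$ is a linear bijection onto $\mathbb R^{2\times2}$. Let $\kappa_0$ be the preimage of $\Omega$.

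*Step 1: making the error return.* At $\varepsilon=0$,

$$\Delta u=(e^{-PA(w)}-I)(v+q).$$

At $(q,w)=(0,w_0)$, the derivative in $q$ is an automorphism of $\mathcal U$, by property 2. To find the derivative in $w$, differentiate the identity $(e^{-PA(w)}-I)v(w)=(e^{-P\nu(w)}-1)v(w)$, where $v(w)$ is a holomorphic eigenvector with $v(w_0)=v$. The range of $e^{-PA(w_0)}-I$ is $\mathcal U$, so

$$\partial_w\Delta u\equiv-P\nu'(w_0)\,v\pmod{\mathcal U}.$$

The derivative in $(q,w)$ is thus invertible. The implicit function theorem gives smooth functions $q(\varepsilon,\kappa)$ and $w(\varepsilon,\kappa)$, defined near $(0,\kappa_0)$, for which $\Delta u=0$. They equal $0$ and $w_0$ when $\varepsilon=0$. We use these values from now on.

*Step 2: making the weights return.* Both $\Delta\zeta$ and $\Delta\xi$ vanish at $\varepsilon=0$. Hence $\Delta\zeta=\varepsilon\zeta_1$ and $\Delta\xi=\varepsilon\xi_1$, with $\zeta_1,\xi_1$ smooth in $(\varepsilon,\kappa)$. Integrating (13) gives

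$$\Delta\zeta\,G^{-1}=\int_0^Pu+\varepsilon\,\kappa\circ J+O(\varepsilon^2),\qquad \Delta\xi=\Big(\int_0^Pu\Big)Z_0^T+\varepsilon\Omega+O(\varepsilon^2).$$

Eliminating the integral, we find that at $\varepsilon=0$

$$\xi_1=(\zeta_1G^{-1}-\kappa\circ J)Z_0^T+\Omega .$$

Because $Y$ is constant and $\Delta u=0$, we also have $\Delta(WH)=0$. The terms of order $\varepsilon^2$ in this identity give $\xi_1Z_0+[w_0]\zeta_1=0$ at $\varepsilon=0$. Eliminating $\zeta_1$,

$$[w_0]\,\xi_1+\xi_1\,Z_0G^{-1}Z_0^T=[w_0]\big(\Omega-(\kappa\circ J)Z_0^T\big).$$

The eigenvalues of $[w_0]$ are not real, while those of the symmetric matrix $Z_0G^{-1}Z_0^T$ are real. So the linear map of $\xi_1$ on the left is invertible. It follows that $\kappa\mapsto\xi_1(0,\kappa)$ is affine, has invertible derivative, and vanishes at $\kappa_0$.

The implicit function theorem now gives $\kappa(\varepsilon)\to\kappa_0$ with $\Delta\xi=0$. Then $W(P)=W(0)=[w]$, which is invertible, so $\Delta(WH)=0$ implies $\Delta H=0$. For small $\varepsilon>0$ this forces $\Delta\zeta=0$. The solution of (13) is therefore periodic. Its component $u$ is uniformly close to $ve^{i\omega t}$, so it is nonconstant and never zero.

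*Step 3: the activation.* Let $\chi$ be smooth, compactly supported, and equal to one on $[-1,1]$. Write $z_{jk}$ for the entries of $Z_0$, and set

$$\sigma(z)=z+\sum_{j,k}\tfrac12\kappa_{jk}(\varepsilon)\,(z-z_{jk})^2\,\chi\Big(\frac{z-z_{jk}}{\sqrt\varepsilon}\Big).$$

For small $\varepsilon$ the cutoffs have disjoint supports, and $\sup|\sigma'-1|=O(\sqrt\varepsilon)$ is at most $d$. Along the periodic solution, $Z=Z_0+\varepsilon\zeta$ stays within $O(\varepsilon)$ of $Z_0$. Hence $\sigma(Z)=H$ and $\sigma'(Z)=D$. So $(Z,W)$ solves (12) with target $Y$ and error $E=\varepsilon u$. ∎

## Proof #5: Bounded activations do not tolerate every delay

Take one tanh hidden neuron and one output, with $X=I_2$ and $Y=(1,0)$. Let the feedback have weight one and pure delay $\tau$. Write $w=W_2$, $Z=(z_1,z_2)$, $h_k=\tanh z_k$ and $E=(e_1,e_2)$.

**Theorem 5.** *If $\tau<1/2$, then $E\to0$ from all initial weights. If $\tau>\pi/2$, there are initial weights from which $E\not\to0$.*

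*Proof.* Here $\beta=\gamma=1$, and every gain $\lambda>1$ is available. So the first claim follows from Theorem 1.

Let $\tau>\pi/2$. By continuity there is $\theta\in(\pi/2,\pi)$ with $\theta e^{-\theta\cot\theta}/\sin\theta=\tau$. The number $s=\theta(i-\cot\theta)/\tau$ then satisfies $se^{s\tau}=-1$ and $\operatorname{Re}s>0$. Choose $\varepsilon>0$ with

$$(1-\varepsilon)\tau>1,\qquad \varepsilon<\cos(\theta/2)\operatorname{Re}s .$$

Start with $w(0)=0$, $z_2(0)>0$ and $h_1(0)>1/(1+\varepsilon)$.

We have $\frac{d}{dt}\frac12w^2=e_1-\|E\|^2\le\frac14$. Together with (4), this shows that the solution is global. It also gives $\int_0^te_1\ge0$, so by (4) $h_1(t)\ge h_1(0)$ for all $t$. Since $\dot w=h_1-w(h_1^2+h_2^2)$, it follows that $w>0$ for $t>0$.

Put $p=\psi(z_2)$ and $f=wh_2$. These have the same sign for $t>0$. By (4), $p$ is a positive constant on $[0,\tau]$, and afterwards

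$$\dot p(t)=-f(t-\tau).$$

Suppose that $E\to0$. Then $wh_1\to1$, so $1\le\liminf w\le\limsup w<1+\varepsilon$. Also $f\to0$, and hence $p\to0$. Since $\tanh z/\psi(z)\to1$ as $z\to0$, we have

$$|f-p|\le\varepsilon|p|\quad\text{for all large }t. \tag{14}$$

The function $p$ has arbitrarily large zeros. Otherwise it would eventually have one sign, say positive, and would eventually decrease. Then (14) would give the contradiction

$$p(t+\tau)=p(t)-\int_{t-\tau}^tf\le p(t)\big(1-(1-\varepsilon)\tau\big)<0 .$$

The first zero $t_1$ exceeds $\tau$. Suppose that $p(t_k)=0$ and that $p$ has one strict sign on $[t_k-\tau,t_k)$. Then $|p|$ increases on $[t_k,t_k+\tau]$ to the value

$$M_k=\int_{t_k-\tau}^{t_k}|f|>0,$$

and then decreases until the next zero $t_{k+1}>t_k+\tau$. By induction this describes all the zeros. Since $M_k\to0$, there are arbitrarily large $k$ with $M_k=\sup_{t\ge t_k}|p(t)|$. Fix one for which (14) holds on $[t_k,\infty)$.

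For $t\ge\tau$ define

$$\Pi(t)=e^{s\tau}p(t)-\int_{t-\tau}^te^{s(t-u)}f(u)\,du .$$

Differentiating and using $se^{s\tau}=-1$ gives $\dot\Pi=s\Pi+p-f$. Since $\Pi$ is bounded and $\operatorname{Re}s>0$,

$$|\Pi(t_k)|=\Big|\int_{t_k}^\infty e^{s(t_k-u)}(p-f)(u)\,du\Big|\le\frac{\varepsilon M_k}{\operatorname{Re}s}.$$

On the other hand, $p(t_k)=0$ and $f$ has one sign on $[t_k-\tau,t_k]$. On that interval $e^{s(t_k-u)}$ has modulus at least one and argument in $[0,\theta]$. The definition of $\Pi$ therefore gives

$$|\Pi(t_k)|\ge\cos(\theta/2)\,M_k .$$

The two bounds contradict the choice of $\varepsilon$. ∎
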